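\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=3cm,top=2cm,bottom=2.5cm]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\renewcommand{\models}{\Vdash}
\newcommand{\nmodels}{\nVdash}
\newcommand{\Nats}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\MA}{\mathcal{M}_{\mathcal{A}}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\voc}{\mathsf{voc}}
\newcommand{\depth}{\mathsf{depth}}
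\newcommand{\lag}{\mathsf{lag}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\clear}{\mathsf{clear}}
\newcommand{\refill}{\mathsf{refill}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\STr}{\mathsf{STr}}

\title{The least modal depth of a test-free interpolant\\
  in Propositional Dynamic Logic is not computable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Gattinger recently refuted Craig interpolation for test-free Propositional Dynamic Logic (PDL) by excluding interpolants of each modal depth in turn.
  Here a box counts as one level of depth, whatever its program.
  We determine the depths at which this can be done by an algorithm.
  Whether a valid PDL implication has a test-free interpolant of modal depth at most $k$ is decidable exactly for $k \leq 1$.
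  Whether a PDL formula is equivalent to a test-free formula of modal depth at most $k$ is decidable exactly for $k \leq 2$.

  The undecidability results need only the modalities $[a]$ and $[a^*]$, with unboundedly many proposition letters, and they hold even when depth $k+1$ is known to suffice.
  In these cases there is also no computable bound on the increase in length needed to lower the depth by one.
\end{abstract}

\section{Introduction}

Propositional Dynamic Logic (PDL)~\cite{FL79} is a modal logic whose modalities are regular programs with tests.
It has Craig interpolation~\cite{BGH26}, but Gattinger~\cite{Gat26} showed that its test-free fragment does not.
He gives a valid implication and, for each $j$, two states that every interpolant has to tell apart, although they agree on all test-free formulas of modal depth at most $j$ in the shared vocabulary.

The notion of depth in that proof ignores the structure of programs.
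For example, $\dia{a;a;a}p$ and $\dia{(a;a)^*}p$ have depth~1, and $[a^*](q \to \dia{a;a;a}p)$ has depth~2.
So even over a finite vocabulary there are infinitely many inequivalent formulas of depth~1, and one cannot try all candidates of a given depth.
It is natural to hope that the argument of~\cite{Gat26} can still be turned into a procedure that, for any implication and any $j$, finds an interpolant of depth at most $j$ or shows that there is none.
We prove that this is impossible, and we find the exact depth at which it becomes impossible.

\begin{theorem}\label{t:main}
  Fix $k \in \Nats$.
  \begin{enumerate}[(a)]
  \item The problem whether a given valid PDL implication has a test-free interpolant of modal depth at most $k$ is decidable iff $k \leq 1$.
  \item The problem whether a given PDL formula is equivalent to a test-free formula of modal depth at most $k$ is decidable iff $k \leq 2$.
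  \end{enumerate}
  In the undecidable cases the problems remain undecidable for inputs that use only the modalities $[a]$ and $[a^*]$ and that have a test-free interpolant, respectively equivalent, of modal depth $k+1$.
\end{theorem}

The number of proposition letters is not fixed in these problems.
Part (b) says that the hierarchy of test-free PDL by modal depth is undecidable at every level from the third onwards.
At depth~2 the two problems differ: definability is decidable and interpolation is not.

Section~\ref{sec:related} discusses related work and Section~\ref{sec:basics} fixes notation.
In Section~\ref{sec:overview} we define the formulas for the undecidability proof and outline the argument.
Section~\ref{sec:counters} proves a lemma about counter machines, and Section~\ref{sec:model} gives the countermodel and completes the lower bounds.
Section~\ref{sec:decidable} shows that the remaining depths are decidable.
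Section~\ref{sec:method} lists what the proofs rely on.

\section{Related Work}\label{sec:related}

The closest work is~\cite{Gat26}.
We take from it the notion of depth, the comparison of the states reachable in $n$ steps, and the use of formulas such as $[a^*](\dia{a}q \to q)$ to mark a path without tests.
That the logic with only $[a]$ and $[a^*]$ lacks interpolation goes back to Studer~\cite{Stu09}.

Interpolant existence in logics without Craig interpolation is surveyed in~\cite{KWZ25}.
Definability and separability of $\mu$-calculus formulas in basic modal logic are decidable~\cite{Ott99,JK25}.
There, each fixed depth leaves only finitely many candidates.
For the logic of successors and descendants on finite trees, with no bound on the depth, definability is decidable~\cite{BW06}.
We know of no earlier decidability or undecidability result for levels of the depth hierarchy of test-free PDL from the second onwards.

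This hierarchy is a counterpart, with regular sets of traces, of the nested trace equivalences of Hennessy and Milner~\cite{HM85}; see also~\cite{KS90,AFGI04}.
Our step from depth $k$ to depth $k+1$ is a version of the usual construction that separates those equivalences.
One may also compare it with quantifier alternation hierarchies on words.
There, Place and Zeitoun~\cite{PZ19} linked separation at one level to definability at the next, and a recent preprint announces that all levels of the dot-depth hierarchy are decidable~\cite{Dot26}.

Our reduction uses counters that can make errors.
The idea of simulating a Minsky machine under a budget that records the errors is due to Mayr~\cite{May03} and Ouaknine and Worrell~\cite{OW06}.
Demri and Lazi\'c~\cite[Theorem~2.9]{DL09} state the resulting undecidability of B\"uchi nonemptiness for incrementing counter automata.
We need a variant with capped counters and no initial state, so we prove it in full.

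\section{Basics}\label{sec:basics}

We use the syntax, semantics and notation of~\cite{Gat26}.
Formulas are built from $\bot$ and proposition letters with $\lnot$, $\land$ and $[\alpha]$.
Programs are built from atomic programs with $\cup$, $;$, ${}^*$ and tests.
We write $\voc(\phi)$ for the set of letters and atomic programs in $\phi$, and $a^n$ for the composition of $n$ copies of $a$.
An \emph{interpolant} for $\phi \to \psi$ is a formula $\theta$ such that $\phi \to \theta$ and $\theta \to \psi$ are valid and $\voc(\theta) \subseteq \voc(\phi) \cap \voc(\psi)$.
Validity in PDL is decidable~\cite{FL79}.

\begin{definition}[\cite{Gat26}]
  The \emph{modal depth} of a test-free formula is the maximal number of nested boxes in it, so that $\depth([\alpha]\phi) = \depth(\phi)+1$ for every test-free $\alpha$.
  We write $w \equiv_k w'$ if the states $w$ and $w'$ satisfy the same test-free formulas of depth at most $k$.
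\end{definition}

For a word $u$ of atomic programs, a \emph{$u$-successor} of $w$ is the endpoint of a path from $w$ with label $u$.
The only $\eps$-successor of $w$ is $w$ itself.
We also say that an $a^n$-successor is \emph{at distance $n$}, whether or not there is a shorter path to it.
For a language $L$, let $\dia{L}\chi$ mean that $\chi$ holds at some $u$-successor with $u \in L$.

Every test-free program denotes a regular language.
Conversely, every nonempty regular language without $\eps$ is denoted by a test-free program.
So for every regular $L$ and test-free $\chi$ we can regard $\dia{L}\chi$ as a test-free formula of depth at most $\depth(\chi)+1$.

\begin{fact}\label{f:voc}
  A formula $\phi$ is equivalent to a test-free formula of depth at most $k$ iff $\phi \to \phi$ has a test-free interpolant of depth at most $k$.
\end{fact}
\begin{proof}
  We only need to remove symbols outside $\voc(\phi)$ from an equivalent formula.
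  Replace such letters by $\bot$, and delete from each language $L$ all words containing such programs.
  This amounts to interpreting those symbols by the empty set, which does not affect $\phi$.
\end{proof}

\begin{lemma}\label{l:match}
  Consider a model in which all atomic programs other than $a$ are empty, and two states $w,w'$ that satisfy the same letters.
  Suppose that for all $n \geq 1$, every state at distance $n$ from one of them is $\equiv_k$-equivalent to a state at distance $n$ from the other.
  Then $w \equiv_{k+1} w'$.
\end{lemma}
\begin{proof}
  We use induction on formulas of depth at most $k+1$.
  The only case to check is $\dia{L}\chi$ with $\depth(\chi) \leq k$.
  Suppose it holds at one of the two states, with a witness at distance $n$ where $a^n \in L$.
  If $n=0$ we apply the induction hypothesis to $\chi$.
  Otherwise the assumption gives a witness at distance $n$ from the other state.
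\end{proof}

\section{Formulas and Overview}\label{sec:overview}

Our formulas will describe runs of the following machines.

\begin{definition}\label{d:aut}
  A \emph{counter automaton} $\Aut$ has a finite nonempty set $C$ of counters, finitely many locations, and a finite nonempty set $E$ of transitions, some of which are \emph{accepting}.
  A transition $e$ has a source and a target location, a set $Z_e \subseteq C$ of tested counters, an effect $\delta_e \colon C \to \{-1,0,1\}$, and a parity $\pi(e) \in \{0,1\}$.
  We write $e \lhd f$ if the target of $e$ is the source of $f$, and we require that $\pi(e) \neq \pi(f)$ in this case.

  A \emph{run} is an infinite sequence $(u_i,e_i)_{i \in \Nats}$ with $u_i \colon C \to \Nats$ and $e_i \in E$ such that
  \begin{itemize}
  \item $e_i \lhd e_{i+1}$ for all $i$, and infinitely many $e_i$ are accepting,
  \item $u_i(c) = 0$ for all $c \in Z_{e_i}$, and
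  \item $u_{i+1}(c) = u_i(c) + \delta_{e_i}(c)$ for all $c \in C$.
  \end{itemize}
  For $t \geq 1$, a \emph{$t$-run} is defined in the same way, except that all counter values are at most $t$ and the last condition becomes
  $u_{i+1}(c) = \max(0,\min(t,\,u_i(c)+\delta_{e_i}(c)))$.
  Runs and $t$-runs may start at any location.
\end{definition}

Fix such an automaton.
We use the transitions $e \in E$ as proposition letters, together with two letters $r_c^0, r_c^1$ for each counter $c$.
The value of $c$ at a state labelled $e$ is represented by the number of initial distances $1,2,\ldots$ at which $r_c^{\pi(e)}$ does not occur.
The other letter $r_c^{1-\pi(e)}$ serves the same purpose at the next state.

The following two formulas say, in different ways, that $r'$ occurs only $n$ steps later than $r$:
\begin{align*}
  \lag(r,r',n) &:= \bigwedge_{1 \leq j \leq n} \lnot\dia{a^j}r' \ \land\ [a^*]\big(\dia{a^{n+1}}r' \to \dia{a}r\big) \\
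  \lag_t(r,r',n) &:= \bigwedge_{1 \leq j \leq n} \lnot\dia{a^j}r' \ \land \bigwedge_{1 \leq j \leq t} \big(\dia{a^{j+n}}r' \to \dia{a^j}r\big)
\end{align*}
The first has depth~2 and requires the paths to $r$ and $r'$ to coincide until shortly before their ends.
The second has depth~1 and only compares distances, up to the bound $t$.
The first implies the second: on a path of length $j+n$ to $r'$, consider the state after $j-1$ steps.

Let $q := \bigvee E$, and let $\acc$ be the disjunction of the accepting transitions.
We define
\begin{align*}
  \ok_e &:= \bigwedge_{c \in Z_e} \dia{a} r_c^{\pi(e)} \ \land\ \bigwedge_{c \in C} \lag\big(r_c^{\pi(e)},\, r_c^{1-\pi(e)},\, \delta_e(c)+1\big) \\
  \err &:= \dia{a}\top \land \bigvee_{e \in E} (e \land \lnot\ok_e) \\
  \run &:= q \land [a^*]\Big( \bigwedge_{e \neq f} \lnot(e \land f) \ \land\ \bigwedge_{f \in E}\big(\dia{a}f \to \bigvee_{e \lhd f} e\big) \ \land\ \big(q \to (\dia{a}q \land \dia{a^*}\acc)\big) \Big)
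\end{align*}
and finally, for $k \geq 2$,
\[
  \gamma := [a^*](\err \to \run), \qquad
  \xi_2 := \dia{a^*}\err, \qquad
  \xi_{k+1} := \dia{a}\lnot\xi_k, \qquad
  \phi_k := \gamma \land \xi_k .
\]
Let $\ok_{e,t}$, $\err_t$ and $\xi_{k,t}$ be obtained from $\ok_e$, $\err$ and $\xi_k$ by replacing $\lag$ with $\lag_t$.
Then $\err_t \to \err$ is valid.
The formulas $\err$ and $\run$ have depth~2, $\gamma$ has depth~3, and $\xi_k$ and $\phi_k$ have depth $k+1$.
In contrast, $\err_t$ has depth~1 and $\xi_{k,t}$ has depth $k$.
Both $\phi_k$ and $\xi_k$ contain all symbols introduced above.

The implication we study is $\phi_k \to \xi_k$.
It is trivially valid, and $\xi_k$ is an interpolant of depth $k+1$.
The question is whether one level can be saved.
The argument has the following steps.
\begin{enumerate}[(1)]
\item If $\Aut$ has no $t$-run for some $t$, then $\gamma$ makes $\xi_k$ equivalent to $\xi_{k,t}$, and depth $k$ suffices (Lemma~\ref{l:collapse}).
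\item From a Minsky machine we compute an automaton that has no $t$-run for some $t$ if the machine halts, and has a run otherwise (Lemma~\ref{l:machine}).
\item From a run we build a model with states $v_k \models \phi_k$ and $m_k \nmodels \xi_k$ (Lemma~\ref{l:sat}).
\item We show that $m_k \equiv_k v_k$, so in this case depth $k$ does not suffice (Lemma~\ref{l:equiv}).
\end{enumerate}

\begin{lemma}\label{l:collapse}
  Suppose $\Aut$ has no $t$-run.
  Then $\xi_{2,t}$ is an interpolant for $\phi_2 \to \xi_2$.
  For $k \geq 3$ the formula $\gamma \land \xi_{k,t}$, which has depth $k$, is equivalent to $\phi_k$ and is an interpolant for $\phi_k \to \xi_k$.
\end{lemma}
\begin{proof}
  We first show that $\run \to \dia{a^*}\err_t$ is valid.
  Suppose instead that $x_0 \models \run \land [a^*]\lnot\err_t$.

  From any $q$-state reachable from $x_0$ we can move to a successor satisfying $q$, and from there along a path to a state satisfying $\acc$.
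  All states on this path satisfy $q$, because predecessors of $q$-states do.
  Repeating this gives an infinite path $x_0,x_1,\ldots$ on which each $x_i$ satisfies exactly one letter $e_i \in E$.
  We have $e_i \lhd e_{i+1}$, and infinitely many $e_i$ are accepting.
  Since $x_i$ has a successor and falsifies $\err_t$, it satisfies $\ok_{e_i,t}$.

  Let $u_0 := 0$ and define $u_{i+1}$ from $u_i$ and $e_i$ by the update rule for $t$-runs.
  We claim that for all $i$ and $c$,
  \begin{equation}\label{e:inv}
    x_i \nmodels \dia{a^j} r_c^{\pi(e_i)} \quad\text{whenever } 1 \leq j \leq u_i(c).
  \end{equation}
  For $i=0$ this is vacuous.
  Assume it for $i$, and put $n := \delta_{e_i}(c)+1$ and $r' := r_c^{\pi(e_{i+1})}$.
  The first conjunct of $\lag_t$ excludes $r'$ at the distances $1,\ldots,n$ from $x_i$.
  As $u_i(c) \leq t$, the second conjunct and~\eqref{e:inv} exclude it at the distances $n+1,\ldots,n+u_i(c)$.
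  Hence $r'$ does not occur at the distances $1,\ldots,u_i(c)+\delta_{e_i}(c)$ from $x_{i+1}$.
  This proves~\eqref{e:inv} for $i+1$, because $u_{i+1}(c) \leq \max(0,u_i(c)+\delta_{e_i}(c))$.

  If $c \in Z_{e_i}$ then $x_i \models \dia{a}r_c^{\pi(e_i)}$, so $u_i(c)=0$ by~\eqref{e:inv}.
  Thus $(u_i,e_i)_{i \in \Nats}$ is a $t$-run, a contradiction.

  It follows that $\gamma \land \xi_2 \to \xi_{2,t}$ is valid.
  Since $\xi_{2,t} \to \xi_2$ is also valid, the first claim holds.
  Moreover, $\gamma$ is inherited by successors, so by induction $\gamma \to (\xi_k \leftrightarrow \xi_{k,t})$ is valid for all $k \geq 2$.
  This gives the second claim.
\end{proof}

\section{Minsky Machines and Capped Counters}\label{sec:counters}

A \emph{Minsky machine} $M$ has a finite set $C_0$ of counters and a finite list of labelled instructions.
Each instruction is ``halt'', or an \emph{increment} ``add 1 to $c$ and go to $\ell'$'', or a \emph{branch} ``if $c=0$ go to $\ell'$, otherwise subtract 1 from $c$ and go to $\ell''$''.
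It is undecidable whether $M$ halts when started at its first label $\ell_0$ with all counters zero~\cite{Min67}.

\begin{lemma}\label{l:machine}
  From a Minsky machine $M$ one can compute a counter automaton $\Aut$ such that:
  \begin{enumerate}[(a)]
  \item if $M$ does not halt, then $\Aut$ has a run with $u_0=0$;
  \item if $M$ halts, then there is a $t \geq 1$ such that $\Aut$ has no $t$-run.
  \end{enumerate}
\end{lemma}
\begin{proof}
  By adding a counter that is incremented after each original instruction, we may assume that the sum of the counters is unbounded if $M$ does not halt.

  Let $C := C_0 \cup \{b,d\}$, where $b$ is a budget and $d$ stores budget that has been set aside.
  The locations are the labels of $M$ together with $\clear$ and $\refill$.
  The effect ``$c \mapsto c'$'', called a \emph{move}, subtracts 1 from $c$ and adds 1 to $c'$.
  The transitions are as follows, and only (7) is accepting.
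  \[
    \begin{array}{cllll}
          & \text{locations}    & \text{tested}   & \text{effect} & \text{present for} \\ \hline
      (1) & \ell \to \ell'      & \varnothing     & b \mapsto c   & \text{each increment $\ell$ of $c$} \\
      (2) & \ell \to \clear     & \{b\}           & \text{none}   & \text{each increment $\ell$} \\
      (3) & \ell \to \ell'      & \{c\}           & \text{none}   & \text{each branch $\ell$ on $c$} \\
      (4) & \ell \to \ell''     & \varnothing     & c \mapsto b   & \text{each branch $\ell$ on $c$} \\
      (5) & \clear \to \clear   & \varnothing     & c \mapsto b   & \text{each } c \in C_0 \\
      (6) & \clear \to \ell_0   & C_0             & b \mapsto d   & \\
      (7) & \clear \to \refill  & C_0 \cup \{b\}  & \text{add 1 to } d & \\
      (8) & \refill \to \refill & \varnothing     & d \mapsto b   & \\
      (9) & \refill \to \ell_0  & C_0 \cup \{d\}  & \text{none}   &
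    \end{array}
  \]
  To obtain parities, take two copies of each location and let every transition switch copies.
  This does not affect (a) or (b), so we ignore it below.

  (a) Suppose we are at $\ell_0$ with the counters of $C_0$ zero and $b=n$.
  We simulate $M$ until it asks for an increment while $b=0$, which must happen because its counter sum is unbounded.
  Using (2) and (5) we then restore $b=n$ and empty $C_0$.
  If $n>0$, we restart with $b=n-1$ by~(6).
  If $n=0$, we restart by (7), (8) and~(9).
  Starting with all counters zero, this yields a run that uses (7) infinitely often.

  (b) Let $N$ be the largest counter sum in the halting computation of $M$, and let $t := N+1$.
  Suppose there is a $t$-run.
  For $D \subseteq C$ put $\|u\|_D := \min(t,\sum_{c \in D} u(c))$.
  Call a move \emph{inexact} if it subtracts from a counter with value $0$ or adds to a counter with value $t$.
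  An exact move within $D$ preserves $\|u\|_D$.
  An inexact move within $D$ increases the sum by 1 or leaves a counter at value $t$, so afterwards the value is at least $\min(t,\|u\|_D+1)$.

  Thus $\|u\|_C$ never decreases.
  Transition (7) increases it unless it is already $t$, so eventually $\|u\|_C=t$ holds forever.
  The run uses (9) infinitely often, because it does so between any two uses of~(7).
  A sufficiently late use of (9) leaves $b=t$.
  Hence the run reaches a \emph{full} position, meaning that it is at $\ell_0$, the counters of $C_0$ are zero, and $b \geq N$.

  After a full position the run must enter $\clear$ and leave it again, since (7) is used again.
  Let $D := C_0 \cup \{b\}$.
  Until the run leaves $\clear$ it uses only (1)--(5), so $\|u\|_D$ is at least $N$ and does not decrease.
  Suppose all moves before the use of (2) were exact.
  Then the run has followed the computation of $M$, and when (2) is used we have $b=0$.
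  So the counters of $M$ sum to at least $N$ and $M$ is about to increment one, contrary to the choice of $N$.

  Therefore some move was inexact, and $\|u\|_D=t$ while the run is at $\clear$.
  To leave $\clear$ the counters of $C_0$ must be zero, so then $b=t$.
  This rules out~(7), and (6) leads to another full position.
  By induction (7) is never used again, a contradiction.
\end{proof}

\section{Countermodel and Proofs}\label{sec:model}

Suppose $\Aut$ has a run $(u_i,e_i)_{i \in \Nats}$ with $u_0=0$, and write $\pi_i := \pi(e_i)$.
The model will represent each step $i$ twice.
The states $x_i$ form a path and satisfy $\run$.
The states $y_i$ do not form a path, but they satisfy $\ok_{e_i}$.
We arrange that $x_i$ and $y_i$ see the same letters at the same distances.

For $i \geq 0$ and $j \geq 1$ let
\[
  K_i(j) := \{\, r_c^{\pi_i} \mid j > u_i(c) \,\} \ \cup\ \{\, r_c^{\pi_{i+1}} \mid j > u_{i+1}(c)+1 \,\}.
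\]
We have
\begin{equation}\label{e:K}
  K_{i+1}(j) \subseteq K_i(j+1).
\end{equation}
Indeed, for $r_c^{\pi_{i+1}}$ both memberships say that $j > u_{i+1}(c)$.
If $r_c^{\pi_i} = r_c^{\pi_{i+2}}$ is in $K_{i+1}(j)$, then $j+1 > u_{i+2}(c)+2 \geq u_i(c)$.

\begin{definition}\label{d:model}
  The model $\MA$ is given by the following table, where $i \geq 0$, $j \geq 1$, $k \geq 2$, $p$ ranges over the letters of Section~\ref{sec:overview}, and
  $S_{i,j} := \{s_{i,j}\} \cup \{z_r \mid r \in K_i(j)\}$.
  \[
    \begin{array}{lll}
      \text{state} & \text{true letter} & a\text{-successors} \\ \hline
      z_p      & p           & \varnothing \\
      s_{i,j}  & \text{none} & S_{i,j+1} \\
      x_i      & e_i         & S_{i,1} \cup \{x_{i+1}\} \\
      y_i      & e_i         & S_{i,1} \cup \{h_{i+1}, z_{e_{i+1}}\} \\
      h_j      & \text{none} & \{h_{j+1}, z_{e_{j+1}}\} \\
      g_i      & \text{none} & \{g_{i+1}, y_i\} \\
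      v_2      & \text{none} & \{g_1, y_0, x_0\} \\
      m_{k+1}  & \text{none} & \{v_k\} \\
      v_{k+1}  & \text{none} & \{m_k, v_k\}
    \end{array}
  \]
  We put $m_2 := g_0$.
  All other letters and programs are empty.
  Figure~\ref{fig:model} shows the main part of the model.
\end{definition}

\begin{figure}[ht]
  \centering
  \begin{tikzpicture}[>=stealth, x=2.2cm, y=1.05cm]
    \foreach \i in {0,1,2} {
      \node (g\i) at (\i,3) {$g_{\i}$};
      \node (y\i) at (\i,2) {$y_{\i}$};
      \node[draw,rounded corners] (s\i) at (\i,1) {$S_{\i,1}$};
      \node (x\i) at (\i,0) {$x_{\i}$};
      \draw[->] (g\i) -- (y\i);
      \draw[->] (y\i) -- (s\i);
      \draw[->] (x\i) -- (s\i);
    }
    \node (gd) at (3,3) {$\cdots$};
    \node (xd) at (3,0) {$\cdots$};
    \draw[->] (g0) -- (g1); \draw[->] (g1) -- (g2); \draw[->] (g2) -- (gd);
    \draw[->] (x0) -- (x1); \draw[->] (x1) -- (x2); \draw[->] (x2) -- (xd);
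    \node[anchor=east] at (g0.west) {$m_2 =$};
    \node (v) at (-1.1,2) {$v_2$};
    \draw[->] (v) -- (g1); \draw[->] (v) -- (y0); \draw[->] (v) -- (x0);
  \end{tikzpicture}
  \caption{Part of $\MA$. The path $x_0,x_1,\ldots$ is reachable from $v_2$ but not from $m_2$.}\label{fig:model}
\end{figure}

\begin{lemma}\label{l:sat}
  In $\MA$ we have $v_k \models \phi_k$ and $m_k \nmodels \xi_k$ for all $k \geq 2$.
\end{lemma}
\begin{proof}
  We check three statements about $\err$ and $\run$.
  \begin{itemize}
  \item \emph{Each $y_i$ satisfies $\ok_{e_i}$.}
    If $c \in Z_{e_i}$ then $u_i(c)=0$, so $r_c^{\pi_i} \in K_i(1)$ as required.
    Now take any $c$ and put $r := r_c^{\pi_i}$, $r' := r_c^{\pi_{i+1}}$ and $n := \delta_{e_i}(c)+1$.
    Then $u_{i+1}(c)+1 = u_i(c)+n$.
    So $r' \notin K_i(j)$ for $j \leq n$, and for all $j \geq 0$ we have
    \[
      r' \in K_i(j+n+1) \iff j+1 > u_i(c) \iff r \in K_i(j+1).
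    \]
    Hence $\dia{a^{n+1}}r' \to \dia{a}r$ holds at $y_i$ and at every $s_{i,j}$.
    At the other states reachable from $y_i$ its antecedent is false.
  \item \emph{Each $x_i$ satisfies $\run$.}
    The only $q$-states reachable from $x_i$ are the $x_j$ with $j \geq i$.
    They carry the transitions of a run, and no other reachable state has one of them as a successor.
  \item \emph{The state $x_0$ satisfies $\err$.}
    Take any $c$ and let $n := \delta_{e_0}(c)+1 = u_1(c)+1$.
    Then $r_c^{\pi_1} \in K_1(n+1)$ but $r_c^{\pi_0} \notin K_1(1)$.
    So $x_1$ falsifies $\dia{a^{n+1}}r_c^{\pi_1} \to \dia{a}r_c^{\pi_0}$, and $x_0$ falsifies $\ok_{e_0}$.
  \end{itemize}
  The states $z_p$ have no successors, so by the first statement $\err$ can only hold at states $x_i$.
  By the second statement $\gamma$ holds everywhere.
  By the third we have $v_2 \models \xi_2$, whereas $m_2 \nmodels \xi_2$ because no $x_i$ is reachable from $m_2$.

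  For the induction step, $m_k$ witnesses $\dia{a}\lnot\xi_k$ at $v_{k+1}$, and the only successor of $m_{k+1}$ satisfies $\xi_k$.
\end{proof}

\begin{lemma}\label{l:equiv}
  In $\MA$ we have $m_k \equiv_k v_k$ for all $k \geq 2$.
\end{lemma}
\begin{proof}
  We apply Lemma~\ref{l:match} three times.

  First, $x_i \equiv_1 y_i$.
  The states at distance $n \geq 1$ from these two states are
  \[
    \{x_{i+n}\} \cup \bigcup_{0 \leq l < n} S_{i+l,\,n-l}
    \qquad\text{and}\qquad
    \{h_{i+n}, z_{e_{i+n}}\} \cup S_{i,n},
  \]
  respectively.
  By~\eqref{e:K}, the sets of true letters that occur are the same in both cases: $\varnothing$, $\{e_{i+n}\}$, and $\{r\}$ for $r \in K_i(n)$.

  Second, $m_2 \equiv_2 v_2$.
  A state at distance $n \geq 1$ from $m_2$ is also at distance $n$ from $v_2$.
  The other states to consider are those at distance $n-1$ from $x_0$.
  They are $x_{n-1}$ and the members of $S_{l,\,n-1-l}$ for $l < n-1$.
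  Since $y_l$ is at distance $l+1$ from $m_2$, the latter states are themselves at distance $n$ from $m_2$.
  The state $x_{n-1}$ is $\equiv_1$-equivalent to $y_{n-1}$, which is at distance $n$ from $m_2$.

  Third, suppose $m_k \equiv_k v_k$.
  At distance~1 from $m_{k+1}$ and $v_{k+1}$ we find $\{v_k\}$ and $\{m_k,v_k\}$, which match by assumption.
  At each greater distance we find the same states, because every successor of $m_k$ is a successor of $v_k$.
  So $m_{k+1} \equiv_{k+1} v_{k+1}$.
\end{proof}

\begin{theorem}\label{t:reduction}
  From a Minsky machine $M$ and $k \geq 2$ one can compute test-free formulas $\phi_k$ and $\xi_k$ of depth $k+1$ with a single atomic program such that $\xi_k$ is an interpolant for $\phi_k \to \xi_k$ and:
  \begin{enumerate}[(a)]
  \item $\phi_k \to \xi_k$ has a test-free interpolant of depth at most $k$ iff $M$ halts;
  \item if $k \geq 3$, then $\phi_k$ is equivalent to a test-free formula of depth at most $k$ iff $M$ halts.
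  \end{enumerate}
\end{theorem}
\begin{proof}
  Use the automaton from Lemma~\ref{l:machine}.
  If $M$ halts, Lemma~\ref{l:collapse} provides the required formulas.
  If $M$ does not halt, the model $\MA$ is defined.
  By Lemma~\ref{l:sat}, any interpolant for $\phi_k \to \xi_k$, and any equivalent of $\phi_k$, is true at $v_k$ and false at $m_k$.
  By Lemma~\ref{l:equiv} it cannot be test-free of depth at most $k$.
\end{proof}

Writing each $\dia{a^n}$ as $n$ nested diamonds gives equivalent inputs that use only $[a]$ and $[a^*]$.
This proves all undecidability claims of Theorem~\ref{t:main}.

\begin{corollary}
  No algorithm computes the least depth of a test-free interpolant on all valid implications that have one.
  For fixed $k \geq 2$, no computable function of the length of $\phi_k \to \xi_k$ bounds the length of its shortest test-free interpolant of depth at most $k$, when one exists.
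  For $k \geq 3$ the same holds for test-free equivalents of $\phi_k$.
\end{corollary}
\begin{proof}
  The first claim is immediate.
  A computable bound would leave finitely many candidates, using Fact~\ref{f:voc} in the case of equivalents.
  We could check each of them, and so decide whether $M$ halts.
\end{proof}

\begin{remark}
  The proof of Lemma~\ref{l:match} works for arbitrary languages $L$, and the formulas in Lemma~\ref{l:collapse} use only $a^n$ and $a^*$.
  Thus Theorem~\ref{t:reduction} remains true if interpolants and equivalents may also use modalities for non-regular languages, each counting as one level.
\end{remark}

\section{The Decidable Depths}\label{sec:decidable}

It remains to show that the thresholds in Theorem~\ref{t:main} cannot be lowered.
At depth~0 there are only finitely many candidates up to equivalence.
By Fact~\ref{f:voc} it therefore suffices to treat interpolation at depth~1 and definability at depth~2.
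The input formulas may now contain tests.

Let $A$ and $P$ be the sets of atomic programs and letters in the input.
In this section $x,y,z$ denote pointed models over $A$ and $P$, and we view successors as pointed models too.
Let $\val(x) \subseteq P$ be the set of letters true at $x$, and let $\bar v$ be the conjunction of literals describing $v \subseteq P$.
The set of \emph{traces} of $x$ is
\[ \Tr(x) := \{ (u,v) \mid u \in A^*,\ v \subseteq P,\ x \models \dia{u}\bar v \}. \]
The \emph{quotient} of a model by an equivalence relation has an $a$-edge between two classes iff there is one between some of their members.
We only use relations that preserve $\val$.
Each class has at least the traces of its members.

Let $\Phi$ be the Fischer--Ladner closure of the input, and let $N := 2^{|\Phi|}$.
The \emph{type} $\tp(x)$ is the set of members of $\Phi$ true at $x$.
We use two standard facts, unfolding and filtration~\cite{FL79},~\cite[Chapter~6]{HKT00}.

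\begin{fact}\label{f:types}\leavevmode
  \begin{enumerate}[(a)]
  \item Every member of $\Phi$ is equivalent to a Boolean combination of letters and formulas $[a]\chi$ with $a \in A$ and $[a]\chi, \chi \in \Phi$.
  \item In the quotient by an equivalence relation that only relates states of equal type, each class has the type of its members.
  \end{enumerate}
\end{fact}

By (a), the type of $x$ is determined by $\val(x)$ and the sets of types of its $a$-successors for $a \in A$.
The \emph{sum} of a nonempty family of models with the same $\val$ is obtained from their disjoint union by adding a root with that valuation, whose $a$-successors are those of all the summands.
Its set of traces is the union of theirs.
Again by (a), $\tp(x+y)$ is determined by $\tp(x)$ and $\tp(y)$, and a sum of models of one type has that type.

\subsection*{Interpolants of depth one}

We use a difference chain, as is usual for Boolean combinations of monotone properties (compare~\cite{BP12}), and the following result about monadic second-order logic (MSO).

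\begin{fact}[{\cite[Theorem~2.2]{BOW14}}]\label{f:BOW}
  Given an MSO formula $F(Y,y)$ over vertex-labelled trees that is positive in the set variable $Y$, it is decidable whether there is an $n \in \Nats$ such that $F^n(\varnothing) = F^{n+1}(\varnothing)$ on every tree, finite or infinite.
\end{fact}

\begin{lemma}\label{l:one}
  It is decidable whether $\phi \to \psi$ has a test-free interpolant of depth at most~1.
\end{lemma}
\begin{proof}
  Let $B$ and $Q$ be the shared programs and letters, and let $\Omega := B^* \times 2^Q$.
  Put $\STr(x) := \{(u,v \cap Q) \mid (u,v) \in \Tr(x),\ u \in B^*\}$, which is never empty.
  Call $X \subseteq \Omega$ regular if $\{u \mid (u,v) \in X\}$ is regular for every $v$.
  Up to equivalence, the candidates are exactly the Boolean combinations of statements $\mathsf{in}(X)$, with $X$ regular, where $\mathsf{in}(X)$ says that $\STr(x) \subseteq X$.

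  Consider the pairs of sets $\sigma,\tau \subseteq \Phi$ with $\phi \in \sigma$ and $\psi \notin \tau$.
  Say that a candidate \emph{separates} the pair if it holds in all models of type $\sigma$ and in none of type $\tau$.
  An interpolant separates every pair, and from separators $\theta_{\sigma\tau}$ we get the interpolant $\bigvee_\sigma \bigwedge_\tau \theta_{\sigma\tau}$.
  So we may fix one pair.
  Define
  \[ I_\sigma(X) := \bigcup \{ \STr(x) \mid \tp(x)=\sigma,\ \STr(x) \subseteq X \} \]
  and similarly $I_\tau$.
  Let $X_0 := \Omega$, $X_{2n+1} := I_\sigma(X_{2n})$ and $X_{2n+2} := I_\tau(X_{2n+1})$.
  This sequence is decreasing.

  \emph{Definability.}
  Let $\mathcal{T}$ be the tree $A^*$ with an extra leaf below $u$ for each $(u,v) \in \Omega$, and with labels marking the root, the last program of each word, and the set $v$ of each leaf.
  If we unravel a model and identify states that have the same type and are reached by the same word, then neither its type nor its traces change.
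  So in the definition of $I_\sigma$ it suffices to consider models with at most $N$ states for each word $u$, whose $a$-edges lead from the states for $u$ to those for $ua$.
  Such a model is coded by finitely many subsets of $A^*$, and its type and traces are MSO-definable from them.
  Hence $I_\sigma$ and $I_\tau$ are effectively MSO-definable on $\mathcal{T}$.
  In particular each $X_n$ is MSO-definable, and therefore regular~\cite{Rab69}.

  \emph{The pair is separable iff some $X_n$ is empty.}
  Suppose $X_n = \varnothing$.
  For a model $x$, let $m<n$ be maximal with $\STr(x) \subseteq X_m$.
  By the definition of $X_{m+1}$, the number $m$ is odd if $x$ has type $\sigma$ and even if $x$ has type $\tau$.
  So the disjunction of $\mathsf{in}(X_m) \land \lnot\mathsf{in}(X_{m+1})$ over all odd $m<n$ is a separator.

  Suppose no $X_n$ is empty.
  Taking sums, we find for each $n \geq 1$ a model $x_n$ with $\STr(x_n)=X_n$, of type $\sigma$ for odd $n$ and $\tau$ for even $n$.
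  Along this sequence each statement $\mathsf{in}(X)$ changes its truth value at most once.
  So every candidate is eventually constant, and none is a separator.

  \emph{Decision.}
  The operator $F(Y) := \Omega \setminus I_\tau(I_\sigma(\Omega \setminus Y))$ is monotone, and $F^n(\varnothing) = \Omega \setminus X_{2n}$.
  It has an MSO definition positive in $Y$, namely $\exists Y' \subseteq Y\ (y \in F(Y'))$.
  Conjoin this with a sentence defining $\mathcal{T}$ up to isomorphism, so that the operator is empty on all other trees.
  Some $X_n$ is empty iff the iteration of $F$ stabilises at a finite stage and the least fixed point of $F$ is $\Omega$.
  The first condition is decidable by Fact~\ref{f:BOW}, and the second by the decidability of the MSO theory of $\mathcal{T}$~\cite{Rab69}.
\end{proof}

\subsection*{Definitions of depth two}

Here we compute a bound on the automata that a definition needs for its modalities.

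Let $\Lang_n$ consist of the languages over $A$ accepted by nondeterministic automata with at most $n$ states and any set of initial states, together with their complements.
For $n \geq 1$ this finite family contains $\{\eps\}$ and is closed under $L \mapsto a^{-1}L = \{u \mid au \in L\}$.
Write $x \sim_n y$ if $x$ and $y$ agree on all formulas $\dia{L}\bar v$ with $L \in \Lang_n$ and $v \subseteq P$.
There are finitely many $\sim_n$-classes, and each is defined by a formula of depth at most~1.

An \emph{$n$-formula} is a Boolean combination of letters and formulas $\dia{L \setminus \{\eps\}}\chi$, where $L \in \Lang_n$ and $\chi$ defines a $\sim_n$-class.
We can list all $n$-formulas up to equivalence.
Every test-free formula of depth at most~2 is equivalent to an $n$-formula for all large enough $n$.

\begin{lemma}\label{l:sim}\leavevmode
  \begin{enumerate}[(a)]
  \item The $\sim_n$-class of $x$ is determined by $\val(x)$ and the sets of $\sim_n$-classes of its $a$-successors.
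  \item If $z$ has at most $n$ states, $x \sim_n y$ and $\Tr(x) \subseteq \Tr(z)$, then $\Tr(y) \subseteq \Tr(z)$.
  \item In the quotient by an equivalence relation contained in $\sim_n$, each class is $\sim_n$-equivalent to its members.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Part (a) follows from closure under $L \mapsto a^{-1}L$.
  For (b), note that $\{u \mid (u,v) \notin \Tr(z)\}$ is in $\Lang_n$ for each $v$.
  For (c), a class has all the traces of its members.
  Conversely, if a class has a trace $(u,v)$ with $u \in L \in \Lang_n$, then all its members satisfy $\dia{L}\bar v$.
  This follows by induction on $u$, passing from $L$ to $a^{-1}L$ when $u$ begins with $a$.
\end{proof}

Let $n_1 := N+1$, let $D$ be a computable upper bound on the number of $\sim_{n_1}$-classes, and let $n_2 := (2^N+1) \cdot N \cdot D$.
Note that $n_2 \geq n_1$.

\begin{lemma}\label{l:two}
  If $\phi$ is equivalent to a test-free formula of depth at most~2, then it is equivalent to an $n_2$-formula.
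  Hence this property is decidable.
\end{lemma}
\begin{proof}
  Choose $g \geq n_2$ such that $\phi$ is equivalent to a $g$-formula, and fix a model $x$.
  Call a model $y$ with $\val(y)=\val(x)$ \emph{absorbed} if for all $z$ with this valuation,
  \[ x+z \models \phi \iff x+y+z \models \phi. \]
  This depends only on $\tp(y)$.
  The model $x$ is absorbed, and so is any finite sum of absorbed models.

  We will show that every $x'$ that agrees with $x$ on all $n_2$-formulas is absorbed.
  Taking $z=x$ then shows that $x$ and $x+x'$ agree on $\phi$.
  By symmetry so do $x'$ and $x+x'$.
  Thus the truth of $\phi$ is determined by finitely many $n_2$-formulas, as required.

  For $u \neq \eps$ let $T_u$ be the set of types of $u$-successors of absorbed models.
  Call $y$ \emph{$u$-good} if $\tp(y) \in T_u$.
  Every $u$-good model is itself a $u$-successor of an absorbed model: unravel a witness and substitute $y$ for a subtree of the same type, which preserves the types of its ancestors.
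  It follows that $T_{ua}$ is the set of types of $a$-successors of $u$-good models.
  So $T_{ua}$ depends only on $T_u$ and $a$, and the map $u \mapsto T_u$ is computed by a deterministic automaton with at most $2^N+1$ states.

  \emph{Claim 1. Suppose $\val(y)=\val(x)$ and, for all $u \neq \eps$, each $u$-successor of $y$ is $\sim_g$-equivalent to a $u$-good model. Then $y$ is absorbed.}

  Each of the finitely many formulas $\dia{L \setminus \{\eps\}}\chi$ from the definition of $g$-formulas that holds at $y$ also holds at some absorbed model.
  Let $s$ be the sum of $x$ and one such model for each of these formulas.
  A formula of this form holds at a sum iff it holds at some summand.
  So for every $z$, the models $x+s+z$ and $x+s+y+z$ agree on all $g$-formulas, and hence on $\phi$.
  As $s$ is absorbed, $x+z$ and $x+y+z$ agree on $\phi$ too.

  \emph{Claim 2. Let $u \neq \eps$ and suppose that for all $w \in A^*$, each $w$-successor of $y$ is $\sim_g$-equivalent to a $uw$-good model. Then $y$ is $u$-good.}

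  The case $w=\eps$ gives a $u$-good $y' \sim_g y$.
  Unravel an absorbed model in which $y'$ is a $u$-successor, and replace that subtree by $y$.
  By Lemma~\ref{l:sim}(a) its ancestors keep their $\sim_g$-classes.
  So the new model satisfies the assumption of Claim~1 and is absorbed.

  Say that $y$ has \emph{good successors at $u$} if for every $a \in A$ all its $a$-successors are $ua$-good.
  Claim~2 has the following special case.
  \begin{equation}\label{e:star}
    \begin{array}{c}
      \text{If $y$ has good successors at $u$ and the same traces as a $u$-good model,}\\
      \text{then $y$ is $u$-good.}
    \end{array}
  \end{equation}

  \emph{Claim 3. If $y$ has good successors at $u$ and $y \sim_{n_1} y'$ for a $u$-good $y'$, then $y$ is $u$-good.}

  Form $\hat y$ by taking the quotient of $y$ by equality of types and adding a new root with valuation $\val(y)$, whose $a$-successors are the classes of the $a$-successors of $y$.
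  Then $\hat y$ has at most $n_1$ states, has the type of $y$, has good successors at $u$, and $\Tr(y) \subseteq \Tr(\hat y)$.
  Form $\hat y'$ from $y'$ in the same way, so that $\hat y'$ is $u$-good.
  Lemma~\ref{l:sim}(b) gives $\Tr(y) \subseteq \Tr(\hat y')$ and $\Tr(y') \subseteq \Tr(\hat y)$.

  Now $\hat y' + y$ has good successors at $u$ and the traces of $\hat y'$, so it is $u$-good by~\eqref{e:star}.
  The model $y' + \hat y$ has the same type, so it is $u$-good as well.
  It has the traces of $\hat y$, so $\hat y$ is $u$-good by~\eqref{e:star}.
  Hence $y$ is $u$-good.

  \emph{Claim 4. Claim 2 holds with $\sim_{n_2}$ in place of $\sim_g$.}

  We may assume that $y$ is a tree.
  Label a state reached by the word $w$ with $T_{uw}$, its type and its $\sim_{n_1}$-class, and take the quotient by equality of labels.
  This quotient has at most $n_2$ states.
  Each class $p$ has the type and the $\sim_{n_1}$-class of its members, by Fact~\ref{f:types}(b) and Lemma~\ref{l:sim}(c).
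  Write $T(p)$ for the first component of its label.
  The edges of the quotient follow the automaton for $u \mapsto T_u$, so $T(p)=T_{uw}$ whenever $p$ is a $w$-successor of the root class.

  For each class $p$, the assumption gives a model $p^0$ with type in $T(p)$ that is $\sim_{n_2}$-equivalent to a member of $p$.
  Then $p^0 \sim_{n_1} p$, and $\Tr(p^0) \subseteq \Tr(p)$ by Lemma~\ref{l:sim}(b).
  Let $p^{m+1}$ have a new root with valuation $\val(p)$, whose $a$-successors are the models $q^m$ for the $a$-successors $q$ of $p$.
  By induction on $m$, for all $p$:
  \begin{itemize}
  \item $p^m \sim_{n_1} p$, by Lemma~\ref{l:sim}(a);
  \item $\Tr(p^m) \subseteq \Tr(p)$, and $\Tr(p^m)$ contains all traces of $p$ of length at most $m$;
  \item $\tp(p^m) \in T(p)$, by Claim~3 with $p^0$ in the role of $y'$.
  \end{itemize}
  Only finitely many formulas $\dia{L}\bar v$ occur in the definition of $\sim_g$.
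  So the second item gives $p^m \sim_g p$ for large $m$.
  By the third item and Claim~2, the root class is $u$-good.
  It has the type of $y$, so $y$ is $u$-good.

  \emph{Conclusion.}
  Let $x'$ agree with $x$ on all $n_2$-formulas, and let $y$ be a $u$-successor of $x'$ with $u \neq \eps$.
  The language $L := \{w \neq \eps \mid T_w = T_u\}$ is in $\Lang_{n_2}$.
  If $\chi$ defines the $\sim_{n_2}$-class of $y$, then $\dia{L}\chi$ holds at $x'$ and therefore at $x$.
  As $x$ is absorbed, $y$ is $\sim_{n_2}$-equivalent to a $u$-good model.
  This holds for all such $u$ and $y$, so Claim~4 shows that every such $y$ is $u$-good.
  By Claim~1, $x'$ is absorbed.

  To decide the property, test $\phi$ for equivalence with each $n_2$-formula.
\end{proof}

Theorem~\ref{t:main} now follows from Theorem~\ref{t:reduction} and Lemmas~\ref{l:one} and~\ref{l:two}.

We close with a comment on its scope.
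All implications in our reduction have test-free interpolants, so the theorem makes no claim about the existence of test-free interpolants of unrestricted depth.
For the same reason it does not exclude an algorithm that approximates the least depth.

\section{Methodology}\label{sec:method}

This note was written by a language model.
Unlike the proof in~\cite{Gat26}, its proofs have not been formalized in Lean.
The only external result behind Theorem~\ref{t:reduction} and the undecidability claims is that halting of Minsky machines is undecidable.
Lemma~\ref{l:two} uses Fact~\ref{f:types} and the decidability of PDL.
Rabin's theorem and Fact~\ref{f:BOW} are used only in Lemma~\ref{l:one}.
The proof of Fact~\ref{f:BOW} in~\cite{BOW14} rests in turn on a limitedness theorem of Colcombet and L\"oding.

\end{document}
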